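# A Short Proof of the Consistency of Maximum Likelihood Dimension Estimation in Isotropic Probabilistic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouveyron, Celeux and Girard showed that, in isotropic Probabilistic Principal Component Analysis (PPCA), the intrinsic dimension can be estimated by maximum likelihood without a penalty. This note gives a short, self-contained proof of their theorem. The observations are independent and identically distributed, their dimension is fixed, and their variance matrix is positive definite with exactly two distinct eigenvalues. Almost surely, the multiplicity of the larger eigenvalue is then the only maximizer of the likelihood for all large sample sizes. Unlike the earlier proofs, the argument never solves the likelihood maximization over variance matrices. It passes to the limit in a trace identity.

**Index Terms**

Isotropic PPCA, intrinsic dimension, maximum likelihood, strong consistency, Stein's loss.

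## 1 INTRODUCTION

Probabilistic PCA [12] turns the choice of a number of principal components into a model selection problem. The ordinary PPCA models are nested, so this choice calls for a penalized or Bayesian criterion [3], [8]. Bouveyron, Celeux and Girard [1] proved that the maximum likelihood (ML) criterion alone is consistent when the signal, like the noise, is isotropic. Two lines of work bear on the proof of this result.

**Explicit methods**

These methods first maximize the likelihood in closed form for each candidate dimension. They then study the limit of the resulting function of the sample eigenvalues.

- *Monotonicity*: The proof in [1] treats underestimation and overestimation separately, and reduces each to the variations of an auxiliary function.
- *Concavity*: Szwagier and Pennec [11, Proposition C.7] extend the theorem to any known number of distinct eigenvalues. This is the closest work to the present one, and its route is the shortest previously known to us. It is discussed in Section 4.

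**Comparison methods**

These methods go back to Wald [14]. They use only the fact that an optimal parameter fits the data at least as well as the true one.

- *Covariance structures*: Consistency results of this type are classical for factor analysis and related models [5], [7], [10]. For PPCA with a given dimension, see [2].
- *Model selection*: Nguyen and Hirose [9] work directly with variance matrices to study penalized criteria on compact classes. Tsao [13] studies the unpenalized criterion for non-nested models, under conditions that include an integrable bound on the log-densities. Neither compactness nor such a bound holds for the isotropic PPCA models.

The proof given here belongs to the second family. Its first idea, that a nearly perfect fit must be close to the true variance matrix, is borrowed from the literature on covariance structures. Our contribution is to observe that one trace identity then identifies the dimension, so that the closed-form estimators are unnecessary. Only the strong law of large numbers and elementary linear algebra are used.

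Section 2 fixes the model and the criterion, and Section 3 contains the proof. Section 4 compares it with the earlier ones, and Section 5 comments on its scope.

## 2 ISOTROPIC PROBABILISTIC PCA

Throughout, $p\ge 2$ is fixed and $\|\cdot\|$ denotes the operator norm.

### 2.1 The model

For $d\in\{1,\dots,p-1\}$, the isotropic PPCA model of dimension $d$ consists of the distributions $\mathcal N(\mu,\Sigma)$ with $\mu\in\mathbb R^p$ and $\Sigma$ in

$$\mathcal M_d=\left\{(a-b)VV^t+bI_p \;:\; a>b>0,\ V\in\mathbb R^{p\times d},\ V^tV=I_d\right\}.$$

Such a matrix has the eigenvalue $a=\|\Sigma\|$ with multiplicity $d$, and the eigenvalue $b=1/\|\Sigma^{-1}\|$ with multiplicity $p-d$. Therefore

$$\operatorname{tr}(\Sigma)=d\,\|\Sigma\|+\frac{p-d}{\|\Sigma^{-1}\|}\qquad\text{for all }\Sigma\in\mathcal M_d. \tag{1}$$

### 2.2 Inference for isotropic PPCA

Let $y_1,\dots,y_n$ have empirical mean $\bar y$ and empirical variance matrix $W_n=\frac1n\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^t$. The Gaussian likelihood $L_n$ satisfies

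$$-\frac2n\log L_n(\mu,\Sigma)=p\log(2\pi)+\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}W_n)+(\bar y-\mu)^t\Sigma^{-1}(\bar y-\mu),$$

so the best mean is always $\mu=\bar y$. An ML estimate of the dimension is any maximizer of

$$\hat L_n(d)=\sup_{\Sigma\in\mathcal M_d}L_n(\bar y,\Sigma),\qquad d=1,\dots,p-1.$$

When $W_n$ is positive definite, set

$$D_n(\Sigma)=\log\det\Sigma-\log\det W_n+\operatorname{tr}(\Sigma^{-1}W_n)-p,\qquad C_n(d)=\inf_{\Sigma\in\mathcal M_d}D_n(\Sigma).$$

The function $D_n$ is Stein's loss [6]. Since $C_n(d)$ and $-\frac2n\log\hat L_n(d)$ differ by a term free of $d$, maximizing $\hat L_n$ amounts to minimizing $C_n$.

## 3 ESTIMATION OF THE INTRINSIC DIMENSION BY MAXIMUM LIKELIHOOD

**Proposition:** *Let $y_1,y_2,\dots$ be independent and identically distributed, with variance matrix $\Sigma^*\in\mathcal M_{d^*}$ for some $d^*\in\{1,\dots,p-1\}$. Almost surely, $W_n$ is positive definite for all large $n$, and*

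$$\lim_{n\to\infty}C_n(d^*)=0,\qquad \liminf_{n\to\infty}C_n(d)>0\quad\text{for every } d\ne d^*.$$

*Hence, almost surely, the ML estimate of the dimension is unique and equal to $d^*$ for all large $n$.*

**Proof:** By the strong law of large numbers, $W_n\to\Sigma^*$ almost surely. Fix such an outcome, and take $n$ large enough for $W_n$ to be positive definite. If $x_1,\dots,x_p>0$ are the eigenvalues of the symmetric matrix $B=W_n^{-1/2}\Sigma W_n^{-1/2}$, then

$$D_n(\Sigma)=\log\det B+\operatorname{tr}(B^{-1})-p=\sum_{j=1}^p f(x_j),\qquad f(x)=\log x+\frac1x-1. \tag{2}$$

As $f(1)=0$ and $f'(x)=(x-1)/x^2$, the function $f$ is nonnegative, and $f(x)\to0$ forces $x\to1$. In particular, $0\le C_n(d^*)\le D_n(\Sigma^*)\to0$.

Suppose now that $\liminf C_n(d)=0$ for some $d$. Along a subsequence, there are matrices $\Sigma_n\in\mathcal M_d$ with $D_n(\Sigma_n)\to0$. By (2), all eigenvalues of the corresponding symmetric matrices $B_n$ tend to $1$, that is, $\|B_n-I_p\|\to0$. Thus

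$$\Sigma_n=W_n+W_n^{1/2}(B_n-I_p)W_n^{1/2}\longrightarrow\Sigma^*.$$

Let $a^*>b^*$ be the two eigenvalues of $\Sigma^*$. The trace, the norm and the inverse are continuous, so identity (1) for $\Sigma_n$ gives in the limit

$$d^*a^*+(p-d^*)b^*=\operatorname{tr}(\Sigma^*)=d\,a^*+(p-d)\,b^*.$$

Hence $(d-d^*)(a^*-b^*)=0$, and $d=d^*$. The last assertion follows because there are finitely many candidate dimensions. □

This is the Proposition of [1, Section 3], in its almost sure form. The data need not be Gaussian.

The penalized criteria mentioned in [1] are covered as well. Subtracting a penalty $\mathrm{pen}_n(d)=o(n)$ from $\log\hat L_n(d)$ changes $C_n(d)$ by $o(1)$, which affects neither limit in the Proposition. In particular, AIC and BIC are strongly consistent under the same assumptions.

## 4 COMPARISON WITH EARLIER PROOFS

The explicit methods rest on the following formula, in which $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $W_n$:

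$$C_n(d)=d\log\Big(\frac1d\sum_{j\le d}\lambda_j\Big)+(p-d)\log\Big(\frac1{p-d}\sum_{j>d}\lambda_j\Big)-\log\det W_n. \tag{3}$$

Establishing (3) requires an optimization over all orientations $V$, which amounts to Ky Fan's maximum principle [4], and then an optimization over $a$ and $b$. This work is done in [1, Section 2.3], with a reference to Tipping and Bishop for the orientation, and in [11, Theorem B.1].

One must next show that every $\lambda_j$ converges, and finally locate the minimum of the limit of (3). The quickest way to do the last step, which we recall from [11], is Jensen's inequality. The limit is nonnegative, and it vanishes only if the eigenvalues of $\Sigma^*$ are constant on both blocks. That step is short, but it depends on all the preceding ones. Table 1 lists the steps of each proof.

| Step | Proof in [1] | Concavity route | Section 3 |
|---|---|---|---|
| Law of large numbers | yes | yes | yes |
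| Optimization over $V$ | yes | yes | no |
| Optimization over $a$ and $b$ | yes | yes | no |
| Limits of the $p$ ordered sample eigenvalues | yes | yes | no |
| Limit of the criterion computed for each $d$ | yes, in two cases | yes | no |
| Scalar fact | monotonicity of $\delta\log(1+\gamma/\delta)$ | strict concavity of $\log$ | sign of $f'$ |
| Identification of $d^*$ | minimum in each case | equality case of Jensen's inequality | limit in (1) |

TABLE 1: Steps leading from the definition of the likelihood to the theorem.

Formula (3) remains the way to compute the estimate, but it plays no part in Section 3. Since the estimator is unchanged, we refer to [1] for numerical experiments.

## 5 DISCUSSION

In [1], the success of the unpenalized criterion is attributed to the number of parameters not being increasing in $d$. The proof above counts no parameters. It uses only the fact that $\Sigma^*$ is not a limit of matrices from a wrong model. Ordinary PPCA lacks this property: as $\varepsilon\downarrow0$, the matrix $\operatorname{diag}(2,1+\varepsilon,1)$, of intrinsic dimension two, tends to a matrix of intrinsic dimension one.

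The same argument gives the extension in [11], if (1) is replaced by the continuity of ordered eigenvalues. Suppose that $\Sigma^*$ has $k$ distinct eigenvalues and is a limit of matrices whose ordered eigenvalues form $k$ constant blocks of prescribed sizes. The eigenvalues of $\Sigma^*$ are then constant on those blocks, so the block sizes are its multiplicities.

Finally, like the theorem of [1], the Proposition concerns a fixed $p$ and an exactly isotropic variance structure. It gives no rate of convergence, and it does not address samples that are small relative to $p$, for which the experiments of [1] can favor AIC.
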